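# One Asymmetric Entry Suffices: PPAD-Completeness of DPSM Rest Points for Logistic Regression with Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Prediction Set Minimization (DPSM; Shi et al., 2025) trains a conformal classifier by gradient steps on cross-entropy plus $\lambda$ times a soft set size, while one scalar threshold follows the pinball loss. The method has no convergence guarantee. We study it for binary logistic regression with fixed offsets and the HPS score, on $n$ explicitly listed examples. Let $\lambda_*$ be the largest weight for which the per-example loss is convex at every threshold. For every fixed $\lambda>\lambda_*$, coverage level and $c>0$, we prove that finding a point where both updates are at rest to accuracy $n^{-c}$ is PPAD-complete. For $\lambda\le\lambda_*$ the problem is solvable in polynomial time. The proof rests on a result about linear problems: an affine variational inequality on the unit cube is PPAD-complete at inverse-polynomial accuracy even when its matrix is symmetric except for one entry. Without that entry, projected gradient descent solves it in polynomial time.

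## 1. Introduction

Conformal prediction turns the scores of a classifier into prediction sets with guaranteed coverage. Conformal training tries to make these sets small by adding their size to the training loss (Bellotti, 2021; Stutz et al., 2022). The size depends on a quantile of the scores, and this quantile moves whenever the classifier does.

Shi et al. (2025) treat the quantile as the lower level of a bilevel problem. They show that solving the lower level exactly gives a learning bound of $\tilde O(1/\sqrt n)$ for the size loss. Their algorithm, DPSM, updates the classifier with the threshold held fixed, and updates the threshold by a subgradient step on the pinball loss. It never differentiates through the quantile. They observe convergence in experiments and leave a simple, provably convergent method as an open problem.

There is good reason to expect that DPSM itself is such a method. With a frozen threshold it is gradient descent, which reaches an approximately stationary point in polynomially many steps. Learning the threshold adds only one variable, governed by a convex loss. This leads to our question: *can the DPSM updates be brought to rest in polynomial time, at least for a linear classifier?*

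We show that they cannot, unless all of PPAD is tractable. PPAD is the class for which computing a Nash equilibrium is complete. Our classifier is a binary logistic model that adds a trainable linear term to fixed base logits, called offsets. Its cross-entropy is convex, and the input is only a list of examples. The difficulty therefore comes from the conformal part of the method.

**Contributions.**

- We prove that affine variational inequalities on the cube are PPAD-complete at inverse-polynomial accuracy when the matrix is symmetric apart from a single entry (Theorem 4.1). The symmetric case is solvable in polynomial time at this accuracy.
- We prove that finding an $n^{-c}$-rest point of DPSM is PPAD-complete for logistic regression with offsets and the HPS score, for every $\lambda>\lambda_*$ (Theorem 4.3). This includes the accuracy $n^{-1/2}$ of the learning bound. The range of $\lambda$ is exact, since $\lambda\le\lambda_*$ is easy (Proposition 3.3).
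- We deduce that, for this model and $\lambda>\lambda_*$, no efficiently computable choice of step sizes, batch sizes or initialization gives DPSM a worst-case polynomial rate, unless PPAD has randomized polynomial-time algorithms (Corollary 4.4).

## 2. Related Work

**Conformal Training** methods differ in how they treat the threshold. Bellotti (2021) fixes it. Stutz et al. (2022) differentiate through a mini-batch quantile, and Noorani et al. (2024) reduce the variance of that derivative. Each of these methods follows an estimate of the gradient of one objective. DPSM moves the threshold but omits its derivative, so its update is in general not a gradient field.

**Complexity of Equilibria.** The class PPAD is due to Papadimitriou (1994). Affine variational inequalities on the cube are PPAD-complete even at constant accuracy (Rubinstein, 2015; Bernasconi et al., 2024). Anagnostides et al. (2026) use this to prove hardness of performative stability, where training also ignores a feedback effect. Bernasconi et al. (2026) prove PPAD-hardness of min-max optimization for quadratic polynomials. These are the closest results to ours, but none of them bounds the rank of the antisymmetric part of the matrix. In DPSM all feedback passes through one number, so that rank is at most two.

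For symmetric matrices, exact solution is CLS-complete (Fearnley et al., 2024), while inverse-polynomial accuracy is easy. PPAD-hardness is also known for games of constant rank (Mehta, 2014) and for circuit-described min-max problems in two variables (*The True Complexity of Gradient Descent*, arXiv:2612.45146). Both become easy when the scale of the instance and the inverse accuracy are polynomially bounded. A lower bound on convergence rates has to hold in exactly that regime.

**Techniques.** Our encoding of circuits uses the compute-and-erase scheme of Bennett (1973). Pairing a forward flow along a path with a backward flow beside it goes back to Hirsch et al. (1989). Our reduction from bounded degree to degree two is in the spirit of Fearnley et al. (2024) and of the univariate version in Bernasconi et al. (2026). The additional steps here orient all paths with one non-gradient term, remove all false solutions with one control variable, and realize the result by logistic examples.

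## 3. Background and Motivation

**Notations.** Let $\sigma(t)=1/(1+e^{-t})$. We fix rational constants: the miscoverage level $\alpha\in(0,1)$, the temperature $\tau>0$ and the weight $\lambda>0$. Example $i$ has features $X_i\in\mathbb R^d$, an offset $o_i\in\mathbb R$ and a label $Y_i\in\{\pm1\}$. The classifier gives label $y$ the probability $\sigma(y(o_i+\langle\theta,X_i\rangle))$, and only $\theta$ is trained. The margin of the example is
$$m_i(\theta)=b_i+\langle a_i,\theta\rangle,\qquad (a_i,b_i)=(Y_iX_i,\;Y_io_i).$$
A dataset of size $n$ is *admissible* if its entries are rational, $\|a_i\|_2\le1$ and $|b_i|\le n$.

**The DPSM Updates.** The HPS score of a label is one minus its probability. It is the score with which Shi et al. (2025) train. The true label has score $S_i(\theta)=\sigma(-m_i(\theta))$. If the true label has probability $p$, the soft size of the prediction set at threshold $q$ is
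$$\ell(p,q)=\sigma\Big(\frac{q-1+p}{\tau}\Big)+\sigma\Big(\frac{q-p}{\tau}\Big).$$
The upper-level loss is
$$U(\theta,q)=\frac1n\sum_{i=1}^n\psi(m_i(\theta),q),\qquad \psi(m,q)=\log(1+e^{-m})+\lambda\,\ell(\sigma(m),q).$$
The lower-level loss is the pinball loss
$$L^{\rm QR}(\theta,q)=\frac1n\sum_{i=1}^n\max\{(1-\alpha)(S_i(\theta)-q),\ \alpha(q-S_i(\theta))\}.$$
DPSM performs mini-batch versions of the steps
$$\theta\leftarrow\theta-\eta\,\nabla_\theta U(\theta,q),\qquad q\leftarrow q-\gamma\,\partial_qL^{\rm QR}(\theta,q).$$
It first splits the data at random, using one half for the soft size and the other half for the remaining terms. Corollary 4.4 covers this split.

**Definition 3.1.** (Rest point) A pair $(\theta,q)\in\mathbb R^d\times[0,1]$ is an *$\epsilon$-rest point* if
$$\|\nabla_\theta U(\theta,q)\|_2\le\epsilon\quad\text{and}\quad L^{\rm QR}(\theta,q)-\min_{q'}L^{\rm QR}(\theta,q')\le\epsilon .$$

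This asks for neither global nor local optimality in $\theta$. The second quantity is the lower-level gap that Shi et al. (2025) track in their experiments.

**The Convex Regime.** Write $\psi'$ and $\psi''$ for derivatives in $m$. With $p=\sigma(m)$,
$$\psi'=-(1-p)+\lambda p(1-p)\,\partial_p\ell,\qquad \psi''=p(1-p)\big[1+\lambda\,\partial_p\big(p(1-p)\,\partial_p\ell\big)\big].\tag{1}$$
Hence $\psi(\cdot,q)$ is convex for all $q\in[0,1]$ exactly when $\lambda\le\lambda_*$, where
$$\frac1{\lambda_*}=\max_{p,q\in[0,1]}\ -\partial_p\big(p(1-p)\,\partial_p\ell(p,q)\big).$$

**Proposition 3.2.** (Size of $\lambda_*$) For every $\tau>0$ we have $0<\lambda_*<\infty$. If $\tau\le1/3$, then
$$\frac{12\sqrt3\,\tau^2}{1+3\sqrt3\,\tau}\le\lambda_*\le12\sqrt3\,\tau^2 .$$

**Proposition 3.3.** (Upper bounds) Fix $c>0$. Every admissible dataset has an $n^{-c}$-rest point, and finding one is in PPAD. If $\lambda\le\lambda_*$, one can be found in polynomial time.

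The convex regime shrinks quadratically as the temperature falls and the soft size approaches the true size. At $\tau=0.1$, for example, $\lambda_*<0.21$.

**PPAD.** The defining complete problem is END-OF-LINE. Its input is a pair of Boolean circuits $\mathsf{succ},\mathsf{pred}:\{0,1\}^k\to\{0,1\}^k$ with $\mathsf{pred}(0)=0\ne\mathsf{succ}(0)$. A solution is a string $v$ with $\mathsf{pred}(\mathsf{succ}(v))\ne v$, or a string $v\neq0$ with $\mathsf{succ}(\mathsf{pred}(v))\ne v$.

For membership we use a standard fact (Etessami and Yannakakis, 2010). Suppose a map from a box to itself can be evaluated to any accuracy in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that it moves by at most a given $\epsilon$ is in PPAD.

## 4. Lower Bounds for Direct Prediction Set Minimization

We first isolate a linear problem in which one coordinate acts on another without being acted on in return. We then show that the learned threshold of DPSM can play this role.

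### 4.1. Affine Problems with One Asymmetric Entry

Let $V$ be a vector field on a box $\prod_i[l_i,r_i]$. A point $x$ of the box is an *$\epsilon$-solution* of the variational inequality for $V$ if, for every $i$,
$$x_i>l_i\ \Rightarrow\ V_i(x)\le\epsilon,\qquad\qquad x_i<r_i\ \Rightarrow\ V_i(x)\ge-\epsilon .$$

**Theorem 4.1.** (One asymmetric entry) It is PPAD-complete to find an $\epsilon$-solution on $[0,1]^d$ for
$$V(x)=(H+e_1e_2^\top)\,x+g,\qquad H=H^\top,$$
even when the numerators and denominators of $\epsilon$ and of all entries of $H$ and $g$ are written in unary.

**Remark 4.2.** Without the term $e_1e_2^\top$, the field is the gradient of a quadratic. Projected gradient descent then finds an $\epsilon$-solution in time polynomial in the unary input.

The proof is in Appendix B. It draws the END-OF-LINE graph on the edges of a cube, as the zero set of a low-degree energy. Along each path, memory is alternately filled and erased. A force that favors filling in one phase and erasing in the other therefore always points forward, and it is controlled by a single sign.

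The energy may also have many critical points far from the paths. We remove them with one control variable $z$. At $z=0$ the state is pulled to the known start. At intermediate $z$ it moves backward along the paths, and at $z=1$ it moves forward. The only places left to stop are the unknown ends of paths.

### 4.2. Rest Points of Logistic DPSM

**Theorem 4.3.** (Hardness of rest points) Fix $\alpha\in(0,1)$, $\tau>0$, $\lambda>\lambda_*$ and $c>0$. Finding an $n^{-c}$-rest point of an admissible dataset is PPAD-complete.

The proof is in Appendix C. Examples placed where $\psi''$ is positive or negative build the matrix $H$. A group of examples sitting at the quantile makes $q$ read the coordinate $\theta_2$. Another group, sensitive to $q$, passes this value into the gradient for $\theta_1$. DPSM does not differentiate through $q$, so there is no reverse effect. This produces the entry $e_1e_2^\top$.

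**Corollary 4.4.** (No polynomial rate) Fix constants as in Theorem 4.3. Suppose a randomized polynomial-time algorithm outputs, on every admissible dataset and with probability at least $1/2$, a list of pairs containing an $n^{-c}$-rest point. Then every problem in PPAD has a randomized polynomial-time algorithm. The same holds if rest points are defined by the losses on a uniformly random split into halves, as in DPSM.

**Remark 4.5.** The list can consist of all iterates and their running averages. The corollary thus applies to any polynomial-time implementation of DPSM, including variants with momentum, restarts or separate time scales.

The obstruction is specific to omitting the derivative of the quantile. Let $Q(\theta)$ be the $\lceil(1-\alpha)n\rceil$-th smallest score. The bilevel objective $U(\theta,Q(\theta))$ is nonnegative and Lipschitz. Its approximate stationary points in the sense of Goldstein can therefore be found with polynomially many evaluations of the function and its gradient (Davis et al., 2022).

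**Remark 4.6.** These are worst-case results, consistent with the convergence that Shi et al. (2025) observe. They do not affect the learning bound of that paper. Our datasets use offsets and repeated examples, and we do not claim that they satisfy the bi-Lipschitz assumption on scores used for that bound.

## 5. Conclusion

For logistic regression with offsets, approximate rest points of DPSM can be computed in polynomial time when the per-example loss is convex, and are PPAD-complete to compute otherwise. The cause is already present in affine problems with a single asymmetric entry. Unless PPAD is tractable, a polynomial convergence theorem beyond the convex regime must restrict the data or the model, or change the update so that it has different rest points. We leave open whether hardness persists without offsets, or at constant accuracy.

## A. Proofs for Section 3

We have $|\partial_p\ell|\le1/(4\tau)$ and $p(1-p)\le e^{-|m|}$. So (1) gives, with $C_0=\lceil1+\lambda/(4\tau)\rceil$,
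$$\big|\psi'(m,q)+\mathbb 1[m<0]\big|\le C_0e^{-|m|}\qquad\text{for all }m,q.\tag{2}$$
By (1), $\psi'$ is also smooth and globally Lipschitz in $(m,q)$.

### A.1. Proof for Proposition 3.2

The function maximized in the definition of $\lambda_*$ is $-p(1-p)\partial_p^2\ell-(1-2p)\partial_p\ell$. Since $\max|\sigma''|=1/(6\sqrt3)$, it is at most $1/(12\sqrt3\tau^2)+1/(4\tau)$. This gives the lower bound on $\lambda_*$ for every $\tau$.

At $p=1/2$ the function equals $-\sigma''((q-1/2)/\tau)/(2\tau^2)$, which is positive for $q>1/2$. If $\tau\le1/3$, then $q=1/2+\tau\log(2+\sqrt3)$ lies in $[0,1]$ and gives the value $1/(12\sqrt3\tau^2)$. ∎

### A.2. Proof for Proposition 3.3

Put $\epsilon=n^{-\lceil c\rceil}$, $\Gamma=(C_0+1)(n+1)$ and $\mu=\epsilon^2/(8\Gamma)$. By (2), $|\psi'|\le C_0+1$ and $m\psi'(m,q)\ge-C_0$. Hence
$$\langle\nabla_\theta U,\theta\rangle=\frac1n\sum_i\psi'(m_i,q)(m_i-b_i)\ge-\Gamma .$$
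If $\|\nabla_\theta U+\mu\theta\|_2\le\epsilon/4$, then $r=\mu\|\theta\|_2$ satisfies $r^2\le\epsilon^2/8+\epsilon r/4$, so $r\le\epsilon/2$. Therefore
$$\|\nabla_\theta U+\mu\theta\|_2\le\epsilon/4\quad\Longrightarrow\quad\|\nabla_\theta U\|_2\le3\epsilon/4.\tag{3}$$

The $\lceil(1-\alpha)n\rceil$-th smallest score $Q(\theta)$ minimizes the pinball loss and is Lipschitz in $\theta$. The map $\theta\mapsto-\mu^{-1}\nabla_\theta U(\theta,q)|_{q=Q(\theta)}$ sends the box $\|\theta\|_\infty\le(C_0+1)/\mu$ to itself. It is $O(1/\mu)$-Lipschitz and can be evaluated in polynomial time. By (3), a sufficiently accurate fixed point, paired with a close rational approximation of $Q(\theta)$, is an $\epsilon$-rest point. This gives existence by Brouwer's theorem, and membership in PPAD.

If $\lambda\le\lambda_*$, then $U(\cdot,q)+\frac\mu2\|\cdot\|_2^2$ is smooth and $\mu$-strongly convex. Its minimizer $\theta(q)$ is $O(1/\mu)$-Lipschitz in $q$, and gradient descent approximates it in polynomial time. The function $Q(\theta(q))-q$ is $O(1/\mu)$-Lipschitz, positive at $0$ and negative at $1$. Scanning a grid of polynomial size thus yields a pair that satisfies the premise of (3) and has $|Q(\theta)-q|\le\epsilon$. The pinball loss is $1$-Lipschitz in $q$, so this pair is an $\epsilon$-rest point. ∎

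## B. Proof for Theorem 4.1

We use two lemmas, whose proofs follow the proof of the theorem.

**Lemma B.1.** (Oriented paths in a cube) From an END-OF-LINE instance one can compute, in polynomial time, multilinear polynomials $E,A,\chi,F$ in $D$ variables, of degree at most $8$ and with polynomially bounded integer coefficients, that have the following properties. Put
$$Z=\{u\in\{0,1\}^D:E(u)=0\},\qquad\omega=\nabla A+2\chi\nabla F .$$

(a) $E$ and $A$ are nonnegative on $\{0,1\}^D$, and their only common zero there is $0$.

(b) The subgraph of the cube induced by $Z$ has an orientation as a disjoint union of directed paths and directed cycles, with no cycle of length four. The vertex $0$ has a successor and no predecessor. Every other end of a path encodes a solution of the instance.

(c) If $u\to u'$ is an edge and $x$ lies on the segment $[u,u']$, then $\langle\omega(x),u'-u\rangle\ge1$.

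Let $B\ge\max\{D,100\}$ be an integer that bounds $A$, $\chi$, $F$, each $\omega_i$, and all their first partial derivatives in absolute value on $[0,1]^D$. Summing absolute coefficients gives such a $B$ of polynomial size. Set
$$\beta=B^{-8},\qquad\kappa=B^{-11},\qquad\delta=B^{-16}.$$
Define a field on pairs $(x,z)\in[0,1]^D\times[0,1]$ by
$$\begin{aligned}V_x&=z\,\big[\nabla E(x)+\beta(1-2z)\,\omega(x)\big]+\delta\mathbf 1,\\ V_z&=E(x)+\beta(1-4z)A(x)-\kappa .\end{aligned}\tag{4}$$

**Lemma B.2.** (No false solutions) If $(x,z)$ is a $(\delta/2)$-solution for (4), then $x$ is an end of a path in $Z$ and $x\ne0$.

*Proof of Theorem 4.1.* For membership, let $T(x)$ be the projection of $x-V(x)$ onto the cube. If $\|T(x)-x\|_\infty\le\epsilon/(2+\|H\|_{\infty\to\infty})$, then $T(x)$ is an $\epsilon$-solution. For hardness we transform (4) in two steps.

**Step 1: one non-gradient entry.** The field (4) equals $\nabla W+\hat\chi\nabla\hat F$, where the gradients are in $(x,z)$ and
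$$W=z(E-\kappa)+\beta z(1-2z)A+\delta\sum_ix_i,\qquad\hat\chi=2B^2\beta z(1-2z)\chi,\qquad\hat F=F/B^2 .$$
Both $\hat\chi$ and $\hat F$, and their first partial derivatives, are at most $1/100$ in absolute value. Add variables $t_1,t_2\in[-\frac12,\frac12]$, listed as the first two coordinates, and put
$$W^+=W+\tfrac12(t_1-\hat F)^2+\tfrac12(t_2-\hat\chi)^2,\qquad V^+=\nabla W^++t_2e_1 .$$

Consider a $(\delta/4)$-solution for $V^+$. The $t_2$-component of the field is $t_2-\hat\chi$, which rules out $t_2=\pm\frac12$. Thus $|t_2-\hat\chi|\le\delta/4$. The same argument for $t_1$ gives $|t_1-\hat F+t_2|\le\delta/4$. The remaining components are
$$\nabla W+(\hat F-t_1)\nabla\hat F+(\hat\chi-t_2)\nabla\hat\chi,$$
and each differs from (4) by at most $3\delta/400$. So $(x,z)$ is a $(\delta/2)$-solution for (4).

**Step 2: degree two.** Write $\mathbf x=(t_1,t_2,x,z)$. The polynomial $W^+$ has degree at most $9$. Apply to each monomial the polarization identity
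$$y_1\cdots y_j=\frac1{2^jj!}\sum_{\varepsilon\in\{\pm1\}^j}\varepsilon_1\cdots\varepsilon_j\,(\varepsilon_1y_1+\dots+\varepsilon_jy_j)^j .$$
Up to a constant, this writes $W^+=\sum_{r=1}^R\varphi_r(\langle a_r,\mathbf x\rangle)$. Here $R$ is polynomially bounded, each $a_r$ is an integer vector with $\|a_r\|_1\le9$, and each $\varphi_r$ is a univariate monomial.

Choose a polynomially bounded integer $L\ge1+\max_r\max_{[-9,9]}|\varphi_r''|$. Then $\pi_r(s)=Ls-\varphi_r'(s)$ has slope in $[1,2L]$ on $[-9,9]$. Let $h=\delta/(220RL)$ and $s_j=-9+jh$. For $1\le j\le18/h$, put
$$w_{rj}=\pi_r(s_j)-\pi_r(s_{j-1})\in[h,2Lh].$$
Introduce variables $\nu_{rj}\in[0,1]$. With $s=\langle a_r,\mathbf x\rangle$, replace each $\varphi_r(s)$ by the quadratic
$$\tfrac L2s^2-\pi_r(-9)\,s-\sum_jw_{rj}\,\nu_{rj}\,(s-s_j).\tag{5}$$
The final field is the gradient of the sum of these quadratics, plus $t_2e_1$.

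Take an $\epsilon$-solution with $\epsilon=h^2/2$. The $\nu_{rj}$-component of the field is $-w_{rj}(s-s_j)$. Hence $\nu_{rj}=1$ if $s\ge s_j+h$, and $\nu_{rj}=0$ if $s\le s_j-h$. At most two indices $j$ satisfy neither condition. The sum $\sum_jw_{rj}\nu_{rj}$ is therefore within $4Lh$ of $\sum_{j:s_j\le s}w_{rj}$, and so within $6Lh$ of $\pi_r(s)-\pi_r(-9)$.

It follows that the derivative of (5) in $s$ is within $6Lh$ of $\varphi_r'(s)$. Each $\mathbf x$-component of the final field is then within $54RLh$ of that of $V^+$. Since $54RLh+\epsilon\le\delta/4$, the point $\mathbf x$ is a $(\delta/4)$-solution for $V^+$. By Step 1 and the two lemmas, it encodes a solution of END-OF-LINE.

Finally, translate $t_1$ and $t_2$ to $[0,1]$. The field now has the form $(H+e_1e_2^\top)x+g$ with $H$ symmetric. All its coefficients are polynomially bounded. They have a common denominator that is a constant times fixed powers of $B$ and $1/h$, so their unary encoding has polynomial length. ∎

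### B.1. Proof for Lemma B.1

We may assume that both circuits have at least one gate and that gates have fan-in at most two.

**Configurations.** A *cell* is a pair of bits. The pair $00$ means empty, $10$ and $01$ store the values $0$ and $1$, and $11$ is forbidden. We use two registers $\mathbf v,\mathbf w$ of $k$ cells each. We also use blocks $\mathbf g_S,\mathbf g_P$, with one cell for each gate of $\mathsf{succ}$ and $\mathsf{pred}$ respectively, in topological order. Two more bits $s_1s_2=00,01,11,10$ encode a *stage* $0,1,2,3$. Each stage has an ordered list of cells, and rules that determine every cell after the first register from earlier cells.

| Stage | List | Rules |
|---|---|---|
| 0 | $\mathbf v,\mathbf g_S,\mathbf w,\mathbf g_P$ | $\mathbf g_S$ evaluates $\mathsf{succ}(\mathbf v)$; $\mathbf w$ copies the output; $\mathbf g_P$ evaluates $\mathsf{pred}(\mathbf w)$ |
| 1 | $\mathbf w,\mathbf g_P,\mathbf v,\mathbf g_S$ | $\mathbf g_P$ evaluates $\mathsf{pred}(\mathbf w)$; $\mathbf v$ copies the output; $\mathbf g_S$ evaluates $\mathsf{succ}(\mathbf v)$ |
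| 2 | $\mathbf w,\mathbf v$ | $\mathbf v$ copies $\mathbf w$ |
| 3 | $\mathbf v,\mathbf w$ | $\mathbf w$ copies $\mathbf v$ |

A configuration is *legal* if no cell is $11$, the filled cells form a prefix of the current list that contains its first register, and all filled cells obey the rules. Legality is a conjunction of polynomially many conditions. Each condition reads the stage and at most three cells, hence at most $8$ bits. Let $E_0$ be the multilinear polynomial that counts violated conditions.

**The induced graph.** Within a stage, two legal configurations are adjacent exactly when one extends the other by the next cell. Each stage and each value of its first register therefore gives a path, which we call a *run*. Orient runs toward filling in even stages and toward erasing in odd stages.

Flipping a stage bit changes the stage by $\pm1$ modulo $4$. Comparing the lists shows which cells must be filled for the same contents to be legal in both stages:

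- stages 0 and 1: all cells;
- stages 1 and 2: exactly $\mathbf w$;
- stages 2 and 3: exactly $\mathbf v$ and $\mathbf w$;
- stages 3 and 0: exactly $\mathbf v$.

Every such edge joins the last vertex of a run to the first vertex of a run in the next stage, and we orient it that way. Each end of a run has exactly one such edge, with two exceptions. The stage-0 run with first register $v$ has no continuation exactly when $\mathsf{pred}(\mathsf{succ}(v))\ne v$. The stage-1 run with first register $w$ has no incoming edge exactly when $\mathsf{succ}(\mathsf{pred}(w))\ne w$.

So the legal configurations form directed paths and cycles. A cycle traverses runs of all four stages and has length greater than four. Let $u^\circ$ be the first vertex of the stage-1 run with $w=0$. It has no predecessor, and every other end of a path encodes a solution.

**The polynomials.** Add one more bit $x_0$, and write $x'$ for the bits above. Put
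$$\chi=(1-2s_1)(1-2s_2),\qquad F=2\,(\text{sum of all cell bits})-2k-1,$$
$$E=E_0+(1-x_0)\,\|x'-u^\circ\|_1,\qquad A=x_0\,(C-\chi F),\qquad C=1+\max|F| .$$
On the cube, $\|x'-u^\circ\|_1$ is an affine function. The set $Z$ consists of the legal configurations with $x_0=1$ and the single vertex $(0,u^\circ)$. Orient the new edge from $(0,u^\circ)$ to $(1,u^\circ)$. Then (a) and (b) hold with $(0,u^\circ)$ in place of $0$.

On the new edge, $\langle\omega,u'-u\rangle=C-\chi F\ge1$. On every other edge $x_0=1$, so
$$\langle\omega,u'-u\rangle=\langle\chi\nabla F-F\nabla\chi,\ u'-u\rangle .$$
Here $\chi=1$ in even stages and $\chi=-1$ in odd stages. There are three cases.

- Along a run, $F$ changes by $2\chi$, so the value is $2$.
- From an even stage to an odd one, $\chi$ changes by $-2$ and at least $2k$ cells are filled. The value is $2F\ge2$.
- From an odd stage to an even one, $\chi$ changes by $2$ and $F=-1$. The value is $2$.

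This proves (c). Substituting $1-x_i$ for $x_i$ wherever $u_i^\circ=1$ moves $(0,u^\circ)$ to $0$ and preserves all the properties. ∎

### B.2. Proof for Lemma B.2

By multilinearity, $E$ and $A$ are nonnegative on $[0,1]^D$. At $x=0$ we have $V_z=-\kappa<-\delta/2$, so
$$x=0\ \Longrightarrow\ z=1.\tag{6}$$
If $z=0$, then $V_x=\delta\mathbf 1$ forces $x=0$, contradicting (6). Hence $z>0$ and $V_z\le\delta/2$. This gives
$$E(x)\le\kappa+\delta/2+3\beta B\le4B^{-7}.$$

**Step 1: $x$ rounds to a vertex of $Z$.** Let $u$ be a nearest Boolean point to $x$, and put $y_j=|x_j-u_j|\le1/2$. Let $u^j$ be $u$ with bit $j$ flipped, and let $d_j=u^j-u$. The definition of a solution gives
$$\langle V_x,d_j\rangle\ge-\delta/2\ \text{ for all }j,\qquad\langle V_x,d_j\rangle\le\delta/2\ \text{ if }y_j>0.\tag{7}$$

Let $\xi$ be a random Boolean point with independent coordinates and mean $x$. Then $E(x)=\mathbb E[E(\xi)]\ge\mathbb P(\xi\notin Z)$. By Lemma B.1(b), every two-dimensional face of the cube has a vertex outside $Z$. Conditioning on all coordinates except $i$ and $j$ shows that $y_iy_j\le E(x)$ for $i\ne j$. So all but at most one of the $y_j$ are at most $\sqrt{E(x)}$, and
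$$\mathbb P(\xi=u)\ge\tfrac12\big(1-D\sqrt{E(x)}\big)\ge\tfrac14 .$$
As $E(x)<1/4$, it follows that $u\in Z$.

The derivative $\langle\nabla E(x),d_j\rangle$ is the mean of $E(\xi)$ with $\xi_j$ set to $1-u_j$, minus its mean with $\xi_j$ set to $u_j$. The second mean is at most $2E(x)$. If $u^j\notin Z$, the first is at least $1/4$. Thus
$$u^j\notin Z\ \Longrightarrow\ \langle\nabla E(x),d_j\rangle\ge\tfrac18 .\tag{8}$$

**Step 2: $z>1/8$.** Suppose $z\le1/8$. Then $V_z\le\delta/2$ gives $E(x)+\beta A(x)/2\le2\kappa$. By Lemma B.1(a),
$$\mathbb P(\xi\ne0)\le E(x)+A(x)\le4\kappa/\beta<\tfrac14,$$
so $u=0$. If $u^j\notin Z$, then (8) shows that the $j$-th component of $V_x$ is at least $z(1/8-\beta B)+\delta\ge\delta$. This forces $x_j=0$.

Hence $x$ lies on the edge leaving $0$. Along that edge the derivative of $E$ is zero and the component of $\omega$ is at least $1$. The remaining component of $V_x$ is therefore also at least $\delta$. So $x=0$, contradicting (6).

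**Step 3: $z<1/4$ or $z=1$.** Put $\Delta_j=\langle\nabla E(x)+\beta(1-2z)\omega(x),d_j\rangle$. Dividing (7) by $z>1/8$ gives
$$\Delta_j\ge-12\delta\ \text{ for all }j,\qquad\Delta_j\le12\delta\ \text{ if }y_j>0.\tag{9}$$
With $\varrho=2B^{-7}\ge\beta B+12\delta$, we obtain
$$y_j>0\ \Longrightarrow\ \langle\nabla E(x),d_j\rangle\le\varrho.\tag{10}$$
By (8) and (10), $y_j=0$ unless $u^j\in Z$.

If $u$ has one neighbor in $Z$, then $x$ lies on the edge to that neighbor, where $E$ vanishes. If it has two neighbors $u^i$ and $u^j$, then $x$ lies in the face that they span. On this face $E=My_iy_j$, where $M\ge1$ is the value at the fourth vertex. When $y_iy_j>0$, (10) gives $My_i\le\varrho$ and $My_j\le\varrho$.

In every case $E(x)\le\varrho^2$. If $1/4\le z<1$, then $V_z\le\varrho^2-\kappa<-\delta/2$, which is impossible.

**Step 4: $x$ is an end of a path.** If $z=1$, call the successor of $u$ *downstream* and its predecessor *upstream*. If $z<1/4$, exchange these names. In both cases $|1-2z|\ge1/2$.

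Suppose $u^i$ is upstream and $y_i>0$. At most one other $y_j$ is nonzero, and by (10) it is at most $\varrho$. Thus $x$ differs from a point of $[u,u^i]$ by at most $\varrho$, in one coordinate. Also $\langle\nabla E(x),d_i\rangle\ge0$. Lemma B.1(c) gives
$$\Delta_i\ge\tfrac\beta2(1-B\varrho)>12\delta,$$
contradicting (9). So $x$ is not displaced in the upstream direction.

If $u$ had a downstream neighbor $u^j$, then $x$ would lie on $[u,u^j]$. Lemma B.1(c) would give $\Delta_j\le-\beta/2<-12\delta$, again contradicting (9). Hence $u$ has no downstream neighbor, and $x=u$ is an end of a path.

The vertex $0$ has a successor. So $u=0$ would require $z<1/4$, which (6) excludes. ∎

## C. Proofs for Results in Section 4.2

### C.1. Proof for Theorem 4.3

We again defer the proofs of two lemmas.

**Lemma C.1.** (Reference margins) If $\lambda>\lambda_*$, there are rationals $b_0$ and $b_-,b_+,b_c\ne b_0$ such that, with $q_0=\sigma(-b_0)$,
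$$\psi''(b_-,q_0)<0<\psi''(b_+,q_0),\qquad\zeta:=q_0(1-q_0)\,\partial_q\psi'(b_c,q_0)\ne0 .$$

The second lemma builds the faces of the cube. One steep example would not suffice, because $\psi$ need not be monotone and could trap the parameter near the face. We use a sequence of examples in which the earlier ones outweigh any wrong-signed force of the next.

**Lemma C.2.** (Walls) Let $K_j=N(1+1/C_0)^{j-1}$ and $s_j=j/\sqrt N$. Let $J=O(\log N)$ be the least index with $K_J\ge N^5$, and put
$$\mathrm{wall}(s,q)=-\sum_{j=1}^JK_j\,\psi'\big(K_j(s_j-s),q\big).$$
For all sufficiently large $N$ and all $q$:

(i) $|\mathrm{wall}(s,q)|\le1$ for $s\le0$;

(ii) $\mathrm{wall}(s,q)\ge-C_0N-1$ for all $s$;

(iii) $\mathrm{wall}(s,q)\ge N^5-1$ for $s\ge s_{J+1}$.

*Proof of Theorem 4.3.* Membership is Proposition 3.3. For hardness, take an instance $V(x)=(H+e_1e_2^\top)x+g$ on $[0,1]^d$, with accuracy $\epsilon_0$, from Theorem 4.1. Let $N$ be a perfect square. In this proof, $O(\cdot)$ hides factors that are polynomial in the unary size of the instance and independent of $N$. Every requirement that $N$ be large is met by a polynomially bounded $N$.

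**The dataset.** We specify an example by its margin $b+\langle a,\theta\rangle$, using label $+1$, features $a$ and offset $b$. Its *force* is $a\,\psi'(b+\langle a,\theta\rangle,q)$. The forces sum to $n\nabla_\theta U$.

Write $H=\sum_rc_rv_rv_r^\top$, where the $v_r$ range over the vectors $e_i$ and $e_i+e_j$ with $i<j$. The dataset has six groups. Non-integer counts are replaced by an integer within distance $1$.

1. *Curvature.* For each $c_r\ne0$, take $|c_r|N^4/|\psi''(b_\pm,q_0)|$ examples with margin $b_\pm+\langle v_r,\theta\rangle/N$, where $\pm$ is the sign of $c_r$.
2. *Anchors.* Take $N$ examples with margin $b_0-\theta_2/N^2$.
3. *Couplers.* Take $N^7/|\zeta|$ examples with margin $b_c+\operatorname{sgn}(\zeta)\,\theta_1/N^3$.
4. *Bias.* Let $g_0=O(N^4)$ be the total force of groups 1 and 3 at $(\theta,q)=(0,q_0)$. Take one example with margin $-N^5+\langle a,\theta\rangle$, where $a$ is an integer vector with $\|a-g_0+N^2g\|_\infty\le1$.
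5. *Walls.* For each $i\le d$ and $j\le J$, take two examples, with margins $K_j(s_j+1-\theta_i)$ and $K_j(s_j+\theta_i)$.
6. *Fillers.* Take examples with zero features and offsets $b_0\pm1$. Choose their numbers so that $n=N^8$ and exactly $\lfloor(1-\alpha)n-N/2\rfloor$ non-wall examples have offset greater than $b_0$.

The fillers can be chosen in this way because the other groups have $O(N^7)$ examples. The dataset is computable in polynomial time.

Let $(\theta,q)$ be an $N^{-12}$-rest point. The total force then has norm at most $N^{-4}$.

**Step 1: $\theta$ is near the cube.** Since $\psi'$ is bounded, the total force of the non-wall examples is $O(N^4)$ at every point. The walls contribute
$$\mathrm{wall}(\theta_i-1,q)-\mathrm{wall}(-\theta_i,q)\tag{11}$$
to coordinate $i$. By Lemma C.2(i) and (iii), we must have $-s_{J+1}<\theta_i<1+s_{J+1}$ for every $i$. Here $s_{J+1}=O(N^{-1/2}\log N)$.

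**Step 2: the threshold reads $\theta_2$.** By Step 1, the margins in groups 1, 2, 3 and 6 are within $O(1/N)$ of their offsets. The bias example has margin below $-N^5/2$. So a non-wall example has a smaller score than the anchors exactly when its offset exceeds $b_0$.

Let $S_*=\sigma(-b_0+\theta_2/N^2)$ be the score of the anchors. There are only $2dJ\le N/2-2$ wall examples. Hence at most $(1-\alpha)n-1$ scores are below $S_*$, and at least $(1-\alpha)n+1$ scores are at most $S_*$.

The slope of $L^{\rm QR}(\theta,\cdot)$ is the empirical distribution function of the scores minus $1-\alpha$. It is thus at most $-1/n$ to the left of $S_*$ and at least $1/n$ to the right. This gives $|q-S_*|\le nN^{-12}=N^{-4}$, and so
$$q-q_0=q_0(1-q_0)\,\theta_2/N^2+O(N^{-4}).\tag{12}$$

**Step 3: the forces reproduce $V$.** By Taylor's theorem and (12), a curvature example has force
$$\frac{v_r}{N}\Big[\psi'(b_\pm,q_0)+\psi''(b_\pm,q_0)\frac{\langle v_r,\theta\rangle}{N}+O(N^{-2})\Big].$$
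A coupler has force
$$\frac{\operatorname{sgn}(\zeta)\,e_1}{N^3}\Big[\psi'(b_c,q_0)+\frac{\zeta\,\theta_2}{N^2}+O(N^{-3})\Big].$$
Multiplying by the counts, groups 1 and 3 together contribute
$$g_0+N^2H\theta+N^2\theta_2e_1+O(N).$$
By (2), the bias example contributes $-a+O(1)=-g_0+N^2g+O(1)$. The anchors contribute $O(1/N)$, and the fillers contribute nothing. The non-wall force is therefore
$$N^2\,V(\theta)+O(N).\tag{13}$$

**Step 4: decoding.** Let $x$ be the projection of $\theta$ onto $[0,1]^d$. If $x_i>0$, then $\theta_i>0$, and (11) is at least $-C_0N-2$ by Lemma C.2(i) and (ii). With (13), this gives $V_i(\theta)\le O(1/N)$. Symmetrically, $x_i<1$ implies $V_i(\theta)\ge-O(1/N)$.

By Step 1, $\|V(x)-V(\theta)\|_\infty=O(N^{-1/2}\log N)$. For large $N$, the point $x$ is thus an $\epsilon_0$-solution.

**Step 5: normalization.** Divide all features by a polynomially bounded positive integer $K\ge\max_i\|a_i\|_2$, and put $\epsilon_1=N^{-12}/K$. If $(\theta,q)$ is an $\epsilon_1$-rest point of the new dataset, then $(\theta/K,q)$ is an $N^{-12}$-rest point of the old one.

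Now repeat every example the same number of times, which changes neither $U$ nor $L^{\rm QR}$. Polynomially many repetitions make the new size $n$ satisfy $n\ge\max_i|b_i|$ and $n^{-c}\le\epsilon_1$. The resulting dataset is admissible, and each of its $n^{-c}$-rest points yields an $\epsilon_0$-solution. ∎

### C.2. Proof for Lemma C.1

As $\lambda>\lambda_*$, the bracket in (1) is negative somewhere on $[0,1]^2$. By continuity it is negative on a nonempty open subset of $(0,1)^2$. This gives rationals $b_-\ne b_0$ with $\psi''(b_-,q_0)<0$.

By (2), $\psi'(\cdot,q_0)$ tends to $-1$ at $-\infty$ and to $0$ at $+\infty$. So $\psi''(\cdot,q_0)$ is positive on some interval, which gives $b_+$.

Finally, $p\mapsto\partial_q\ell(p,q_0)$ is real-analytic on $\mathbb R$, is positive, and tends to $0$ as $|p|\to\infty$. It is therefore not constant on $(0,1)$. By (1), $\partial_q\psi'(\cdot,q_0)$ is nonzero on some interval, which gives $b_c$. ∎

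### C.3. Proof for Lemma C.2

By (2), the $j$-th term of $\mathrm{wall}(s,q)$ equals $K_j\mathbb 1[s>s_j]$, up to an error of at most $C_0K_je^{-K_j|s-s_j|}$. Over all indices with $|s-s_j|\ge1/(2\sqrt N)$, these errors sum to at most $C_0JK_Je^{-\sqrt N/2}$. This is at most $1$ for large $N$. If $s\le0$ or $s\ge s_{J+1}$, every index is of this kind, which proves (i) and (iii).

In general, at most one index $j^*$ has $|s-s_{j^*}|<1/(2\sqrt N)$. If there is none, then $\mathrm{wall}(s,q)\ge-1$. Otherwise $s>s_j$ for all $j<j^*$, and $\sum_{j<j^*}K_j=C_0(K_{j^*}-N)$. Hence
$$\mathrm{wall}(s,q)\ge C_0(K_{j^*}-N)-C_0K_{j^*}-1=-C_0N-1 .$$
This proves (ii). ∎

### C.4. Proof for Corollary 4.4

Given an END-OF-LINE instance, run the algorithm on the dataset built in the proofs of Theorems 4.1 and 4.3. Decode every listed pair, and check each resulting string with the circuits. This finds a solution with probability at least $1/2$.

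For the split version, let $n_0$ be the number of examples before the repetition in Step 5, and take $n$ even. Apply Hoeffding's inequality for sampling without replacement. With probability at least $1-2n_0e^{-n^{1/3}}$, the copies of each original example make up a fraction within $n^{-1/3}$ of $1/n_0$ in both halves.

The gradients of the per-example cross-entropy and soft size are bounded on $\mathbb R^d\times[0,1]$, and so are the per-example pinball losses. On the event above, splitting therefore changes both quantities in Definition 3.1 by $O(n_0n^{-1/3})$, uniformly in $(\theta,q)$. For a large enough, polynomially bounded $n$, every $n^{-c}$-rest point of the split losses is then an $\epsilon_1$-rest point of the unsplit losses. The reduction succeeds with probability at least $1/3$, and repetition amplifies this. ∎
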